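# RIGIDITY OF SCALAR CALIBRATION IN DIFFUSION POLICY LEARNING: NONCONVERGENCE BEYOND THE LINEAR–QUADRATIC CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under stationary action resampling, a diffusion actor can be updated by matching its drift to the critic action gradient divided by a scalar. In a linear–quadratic (LQ) benchmark, a poorly chosen scalar makes this iteration diverge, whereas a larger one makes it converge. We ask which other models admit a scalar that can be reused, and prove a rigidity theorem. Consider the small-step limit with a scalar action, control-affine dynamics, a Gaussian initial policy, and a reward from a class containing polynomials, rational functions, and tanh networks. If the exact iterates converge on any interval of actions, then the reward is quadratic in the action. The theorem allows damping, adaptive recalibration, and arbitrary errors in the state value. Its proof shows that convergence on a real interval spreads through the complex plane. We also show that in every smooth compact model, in any dimension and at any physical step, generic initial policies produce values that are unbounded below. Finally, an arbitrarily small quartic term sends the value of the LQ benchmark to −∞ for every scalar. In the regime where the unperturbed iteration converges geometrically, we compute the exact exponential rate of this collapse.

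## 1 INTRODUCTION

Score-based actors update the drift of an action sampler using the action gradient of a critic (Psenka et al., 2024; Hua et al., 2025). Anonymous (2027) showed that, under stationary resampling, this gradient has the order of the physical step $h$, so it should be divided by $\alpha h$. That paper also identified a Poisson field that always improves the value, and proved that the scalar target equals this field only when a single relaxation rate is active. In its LQ example, a scalar that is exact for the first update causes divergence when reused.

That example can be repaired by tuning. Its policy precision obeys $\kappa_{k+1}=(R+\lambda\kappa_k^2)/\alpha$, which converges from any given $\kappa_0$ once $\alpha$ is large. This suggests that $\alpha$ trades bias against stability, and raises a question: **for which models is there a scalar, or a sequence of scalars, that makes the iteration converge?**

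We show that the repair is special to the LQ structure. The critic contains the penalty on the current drift, so each update differentiates that drift. This amplifies all sufficiently fast action modes, and the LQ iteration is stable only because it never excites them. The main difficulty is to prove that in other models these modes cannot cancel. Our contributions are as follows:

(1) **Rigidity.** For a scalar action and control-affine dynamics, convergence from a Gaussian policy, at one state and on one interval of actions, forces the reward at that state to be quadratic (Theorem 4.2). On the circle, the iteration fails even when the flow it discretizes converges exponentially (Theorem 4.3 and Proposition 4.4).

(2) **Generic loss of value.** For every smooth compact model, every $h\ge0$, and every prescribed schedule of scalars and step sizes, a residual set of initial policies has values unbounded below (Theorem 5.1).

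(3) **An exact collapse rate.** Any positive quartic cost, centered at the policy mean, destabilizes the LQ benchmark for every $\alpha$. We compute the exponential rate, which does not depend on the size of the perturbation (Theorem 6.1).

Section 2 discusses earlier work and Section 3 defines the iteration. Sections 4–6 state the results, and Section 7 concludes. Appendices A–C contain the proofs.

## 2 RELATED WORK

Our results draw on score-based policy learning, iterations for invariance equations, and differential equations in the complex domain.

**Score-based policy learning.** Psenka et al. (2024) introduced Q-score matching. Hua et al. (2025) formulated it in continuous time with a quadratic drift penalty, and proved monotone improvement when states and actions evolve on the same clock. Feng & Wang (2026) study a monotone score flow with entropy regularization. Our results concern the drift penalty combined with stationary resampling. The closest result is Proposition 5.1 of Anonymous (2027), which proves divergence for particular scalars in one LQ model. It leaves open whether a larger scalar, damping, or recalibration restores convergence in general.

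**Iterations for invariance equations.** With one action, fixed points solve an Abel equation $\lambda\psi\psi'=F-\alpha\psi$. Fraser (1988) introduced a different iteration for equations of this type in chemical kinetics. Kaper & Kaper (2002) showed that each of its steps gains one order in a small parameter, and Kristiansen et al. (2014) obtained exponential accuracy for related schemes. Those results concern finitely many steps. We characterize convergence of the infinite sequence at fixed parameters. Our update is also an explicit Euler step for a damped Burgers equation. The high-frequency instability of such steps is classical (Richtmyer & Morton, 1967) and underlies Theorem 5.1. It does not decide the fate of a specified initial condition (Remark 4.5). Proposition 4.4 uses a standard critical-threshold argument; see Liu & Tadmor (2002).

**Equations in the complex domain.** The movable square-root singularities of Abel equations belong to Painlevé's classical theory (Hille, 1976). Our function class is the "mostly analytic" class of Costin & Kruskal (2005). The step we add is to read the entire sequence of policies as one differential equation in the action variable. This carries convergence along complex paths.

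## 3 THE SCALAR-CALIBRATED ITERATION

### 3.1 Formulation and Preliminaries

We use the model of Anonymous (2027), writing $\lambda>0$ for its penalty $\lambda_0$. At a fixed action, the state has generator
$$\mathcal L^a=b(x,a)\cdot\nabla_x+\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(x,a)\nabla_x^2\big)$$
and semigroup $P_h$. A policy is a drift $\Psi(x,a)$. Actions are drawn from the invariant law of $dA=\Psi(x,A)\,dt+\sqrt2\,dB$, and $\Pi^\Psi$ denotes averaging under that law. If $\Psi=\nabla_a\phi$, the law has density proportional to $e^{\phi}$.

Let $\ell^\Psi=r-\frac\lambda2|\Psi|^2$ and $\beta>0$. The values for $h=0$ and $h>0$ solve
$$(\beta-\Pi^\Psi\mathcal L^a)V_0^\Psi=\Pi^\Psi\ell^\Psi,\qquad V_h^\Psi=h\Pi^\Psi\ell^\Psi+e^{-\beta h}\Pi^\Psi P_hV_h^\Psi. \tag{1}$$
In both cases we write $V_h^\Psi=\mathcal R_h^\Psi\Pi^\Psi\ell^\Psi$. Define the continuation terms $C_0^\Psi=\mathcal L^aV_0^\Psi$ and $C_h^\Psi=h^{-1}e^{-\beta h}P_hV_h^\Psi$. The critic satisfies $h^{-1}Q_h^\Psi=\ell^\Psi+C_h^\Psi$. The scalar-calibrated iteration is therefore
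$$\Psi_{k+1}=(1-\eta_k)\Psi_k+\frac{\eta_k}{\alpha_k}\nabla_a\Big(r-\frac\lambda2|\Psi_k|^2+C_h^{\Psi_k}\Big),\qquad \alpha_k>0,\quad 0<\eta_k\le1. \tag{2}$$
The population iteration of Anonymous (2027, Section 5) is the case $h=0$, $\eta_k=1$, $\alpha_k=\alpha$. We abbreviate $V_k=V_h^{\Psi_k}$.

### 3.2 One Action at One State

Suppose the action is scalar and fix $x$. Put $\psi_k=\Psi_k(x,\cdot)$, $f=\partial_ar(x,\cdot)$, $w_k=\partial_aC_h^{\Psi_k}(x,\cdot)$, and $m_k=\alpha_k/\eta_k$. Then (2) becomes
$$\lambda\psi_k\psi_k'=f+w_k-\alpha_k\psi_k-m_k(\psi_{k+1}-\psi_k). \tag{3}$$

Let $\mathcal M$ be the class of real functions on $\mathbb R$ that extend holomorphically to $\mathbb C\setminus E$, for some closed countable set $E$ disjoint from $\mathbb R$. It contains all real meromorphic functions without real poles. It is closed under sums, products, derivatives, and composition, so it includes tanh and sigmoid networks of any depth.

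**Assumption 3.1.** We have $\sup_km_k<\infty$ and $f,\psi_0\in\mathcal M$. All $w_k$ lie in one finite-dimensional space $W\subset\mathcal M$.

At $h=0$, the function $w_k$ is a linear combination of the entries of $\partial_ab(x,\cdot)$ and $\partial_a(\sigma\sigma^\top)(x,\cdot)$. If the dynamics are *control-affine*, meaning that $b$ and $\sigma$ are affine in $a$, we can take $W$ to be the affine functions. The same choice works at $h>0$ for an Euler transition with a quadratic value estimate.

Section 4 uses only (3) and Assumption 3.1. Hence $V_k$ may be replaced by any estimate that keeps $w_k$ in $W$, which at $h=0$ means any $C^2$ function. The parameters $\alpha_k$ and $\eta_k$ may depend on the whole history.

## 4 RIGIDITY OF CONVERGENT ITERATIONS

The central fact is that convergence cannot stay local.

**Proposition 4.1 (Propagation of convergence).** *Under Assumption 3.1, suppose $\psi_k$ converges pointwise on a nonempty open interval. Then $(w_k)$ is bounded in $W$, and at least one of the following holds:*

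*(a) $f\in W$, and the limit vanishes on a subinterval;*

*(b) $\psi_k$ converges locally uniformly on the complement in $\mathbb C$ of a closed countable set.*

In case (b), equation (3) bounds the derivative of $\psi_k^2$ by terms that are only linear in the iterates. This restricts their growth and gives the main theorem.

**Theorem 4.2 (LQ rigidity).** *Let Assumption 3.1 hold with $W$ the space of affine functions. Suppose $\psi_k$ converges pointwise on a nonempty open interval $I$.*

*(i) If $\psi_0$ is affine, then $r(x,\cdot)$ is a polynomial of degree at most two.*

*(ii) If $r(x,\cdot)$ is a polynomial of degree at most two and the limit has no zero in $I$, then $\psi_0$ is affine.*

Thus a nonquadratic reward prevents convergence from a Gaussian policy on every interval, however large the scalar and however small the fixed step size. Part (ii) shows that even the LQ model needs an exactly affine initial drift. If the reward and generator are sums over action coordinates, and the initial policy is a product, then (2) splits and the theorem applies to each coordinate.

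The argument also covers periodic actions.

**Theorem 4.3 (Periodic actions).** *Let $a\in\mathbb R/2\pi\mathbb Z$, $h=0$, $\psi_0=0$, $f\in\mathcal M$, and $\sup_k m_k<\infty$. Suppose the entries of $b(x,\cdot)$ and $\sigma\sigma^\top(x,\cdot)$ are trigonometric polynomials of degree at most $n$. If $\psi_k$ converges pointwise on an open arc to a limit without zeros, then every $\psi_k$ is a trigonometric polynomial of degree at most $n/2$. For $n\le1$, such convergence is impossible. For $n=0$, pointwise convergence on an arc to any limit forces $r(x,\cdot)$ to be constant.*

The case $n=1$ includes steering by a heading angle, $b=(\cos a,\sin a)$. The next result shows that the failure can occur when the underlying flow is well behaved.

**Proposition 4.4 (The flow converges).** *In the case $n=0$, suppose $\alpha^2>4\lambda\|f'\|_\infty$. The flow*
$$\partial_t\psi=-\psi+\alpha^{-1}(f-\lambda\psi\,\partial_a\psi),\qquad \psi|_{t=0}=0, \tag{4}$$
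*is smooth for all time and converges uniformly at rate $O(e^{-t/2})$.*

For $r=\cos a$ and $\alpha>2\sqrt\lambda$, the flow therefore converges. Its Euler scheme (2) converges on no arc, for any fixed $\eta\in(0,1]$.

**Remark 4.5 (The global hypothesis is needed).** Theorem 4.2 is false for rewards that are analytic only near $I$. Take $\alpha_k=\eta_k=\lambda=1$, $w_k=0$, and $\psi_0=0$, so that $\psi_1=f$. In the Banach space of convergent sequences, solve
$$\psi_k'=(\psi_1-\psi_{k+1})/\psi_k\quad(k\ge1),\qquad (\psi_k(0))_{k\ge1}=(1,1,2,2,2,\dots).$$
The vector field is analytic near the initial point, so an analytic solution exists near $a=0$. With $f:=\psi_1$, it satisfies (3) and converges as $k\to\infty$. Yet $f''(0)=1$. The unstable modes can thus cancel locally, and it is single-valuedness in the plane that excludes this.

## 5 GENERIC LOSS OF VALUE

We now allow any dimension and any physical step. A *compact model* is one satisfying Assumption A.1 of Anonymous (2027): the state and action spaces $\mathsf X,\mathsf A$ are flat tori, the coefficients are smooth, and $\sigma\sigma^\top$ is uniformly positive definite.

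**Theorem 5.1 (Generic values are unbounded below).** *Fix a compact model, $h\ge0$, and arbitrary sequences $\alpha_k>0$ and $\eta_k\in(0,1]$. For a dense $G_\delta$ set of $\phi_0\in C^\infty(\mathsf X\times\mathsf A)$, iteration (2) from $\Psi_0=\nabla_a\phi_0$ satisfies*
$$\liminf_{k\to\infty}\ \max_{x\in\mathsf X}V_k(x)=-\infty .$$

By contrast, Poisson updates have nondecreasing values from every smooth initial policy (Anonymous, 2027, Theorem 4.1). The two update rules thus behave differently in every compact model, even with vanishing step sizes. The exceptional set in Theorem 5.1 may contain natural initializations such as $\phi_0=0$, which is why Section 4 requires a separate argument.

## 6 A QUARTIC PERTURBATION OF THE LQ MODEL

Take the benchmark dynamics $dX=-X\,dt+a\,dB$ with $\beta=1$. Set $\zeta=3$ for $h=0$, and $\zeta=2(1-e^{-3h})/(e^{-h}-e^{-3h})$ for $h>0$. Define
$$p=\sqrt{\zeta^2+\zeta+1}-\zeta-1,\qquad R=-1/p,\qquad y=a-px-2p .$$
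At $h=0$, the policies $-\kappa y$ form the invariant family of Anonymous (2027, Section 5.2). We perturb the reward to
$$r(x,a)=-(x^2+xa+a^2+x+2a)-\tfrac\gamma4y^4$$
and start from $\Psi_0=-\kappa_0y$ with $\kappa_0>0$.

**Theorem 6.1 (Collapse for every scalar).** *Fix $h\ge0$ and a state $x$.*

*(i) If $\gamma>0$, $\sup_k\alpha_k<\infty$, and $\sum_k\eta_k=\infty$, then $V_k(x)\to-\infty$.*

*(ii) Let $\eta_k=\eta$ and $\alpha_k=\alpha>2\sqrt{\lambda R}$. Let $\kappa_-<\kappa_+$ be the roots of $\lambda\kappa^2-\alpha\kappa+R$. Assume $\kappa_0<\kappa_+$ and put $\theta=\lambda\kappa_-/\alpha$. For $\gamma=0$, the policies and values converge. For every $\gamma>0$,*
$$\lim_{k\to\infty}\big(-V_k(x)\big)^{1/k}=\Gamma:=\max_{j\ge1}\big(1-\eta+2\eta(j+1)\theta\big)^{1/j}>1. \tag{5}$$

The action mode of degree $2j+2$ relaxes at rate $\omega=2(j+1)\kappa_-$, and its multiplier in the linearized update is $1-\eta+\eta\lambda\omega/\alpha$. Exact calibration of that mode requires $\alpha=\lambda\omega$ (Anonymous, 2027, Proposition 4.2). A scalar therefore amplifies every mode faster than the one it calibrates.

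For $\eta=1$, formula (5) gives $\log\Gamma\sim2\lambda R/(e\alpha^2)$ as $\alpha\to\infty$, so a larger scalar only slows the collapse. For $h=0$, $\lambda=0.1$, $\alpha=1.25$, and $\eta=1$, the maximum is attained at $j=5$ and $\Gamma\approx1.196$.

## 7 CONCLUSION

Within the class of Theorem 4.2, a reusable scalar exists only for quadratic rewards. In general compact models, every prescribed scalar schedule loses unbounded value from generic initial policies. Stability on LQ benchmarks is therefore not evidence that the exact update is stable elsewhere.

These results concern population updates of an unrestricted drift. Projection onto a finite actor class can remove the amplified modes, and we make no claim about such projected iterations. Section 4 proves nonconvergence of drifts, which is weaker than collapse of values. Rigidity for nonseparable vector actions remains open.

## REFERENCES

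Anonymous. Time scales in diffusion policy learning: Action-gradient attenuation and Poisson-based policy improvement. Under review at ICLR, 2027.

O. Costin and M. D. Kruskal. Analytic methods for obstruction to integrability in discrete dynamical systems. *Communications on Pure and Applied Mathematics*, 58, 2005. arXiv:math/0608308.

Q. Feng and G. Wang. Amortized score-Hamiltonian policy iteration: A grid-free scheme for relaxed stochastic control problems. arXiv:2610.04285, 2026.

S. J. Fraser. The steady state and equilibrium approximations: A geometrical picture. *Journal of Chemical Physics*, 88:4732–4738, 1988.

E. Hille. *Ordinary Differential Equations in the Complex Domain*. Wiley, 1976.

C. Hua, J. Gu, and Y. Tang. Continuous Q-score matching: Diffusion guided reinforcement learning for continuous-time control. *NeurIPS*, 2025.

H. G. Kaper and T. J. Kaper. Asymptotic analysis of two reduction methods for systems of chemical reactions. *Physica D*, 165, 2002.

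K. U. Kristiansen, M. Brøns, and J. Starke. An iterative method for the approximation of fibers in slow-fast systems. *SIAM Journal on Applied Dynamical Systems*, 13, 2014.

H. Liu and E. Tadmor. Spectral dynamics of the velocity gradient field in restricted flows. *Communications in Mathematical Physics*, 228, 2002.

M. Psenka, A. Escontrela, P. Abbeel, and Y. Ma. Learning a diffusion model policy from rewards via Q-score matching. *ICML*, 2024.

R. D. Richtmyer and K. W. Morton. *Difference Methods for Initial-Value Problems*. Interscience, second edition, 1967.

## A PROOFS FOR RIGIDITY

Choose a domain $D\supset\mathbb R$, with closed countable complement, on which $f$, $\psi_0$, and the elements of $W$ are holomorphic. Every $\psi_k$ is then single-valued and holomorphic on $D$, and (3) holds there. Since $\alpha_k\le m_k$, both sequences are bounded.

We use two standard facts about a closed countable subset of $\mathbb C$. Its complement is polygonally connected, and it is removable for holomorphic functions that are bounded near each of its points.

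### A.1 The Limit on the Real Line

**Lemma A.1.** *Under the hypotheses of Proposition 4.1, $(w_k)$ is bounded. Moreover, either alternative (a) holds, or there exist $\alpha_*\ge0$, $w_*\in W$, and an interval $J$ with the following properties. On $J$, the limit $\psi$ is analytic, has no zeros, and solves*
$$\lambda\psi\psi'=F-\alpha_*\psi,\qquad F:=f+w_*. \tag{6}$$
*The functions $e_k:=w_k-w_*-(\alpha_k-\alpha_*)\psi$ tend to zero in the finite-dimensional space $W+\mathbb R\psi$.*

*Proof.* By Baire's theorem, $(\psi_k)$ is uniformly bounded on some nondegenerate compact subinterval $J$. For $a_0,a\in J$, integrating (3) gives
$$\int_{a_0}^a(f+w_k-\alpha_k\psi_k)=\frac\lambda2\big[\psi_k^2\big]_{a_0}^a+m_k\int_{a_0}^a(\psi_{k+1}-\psi_k). \tag{7}$$
The quantity $\sup_{a\in J}|\int_{a_0}^aw|$ is a norm on $W$, so $(w_k)$ is bounded.

By (3), the functions $\psi_k^2$ are now uniformly Lipschitz on $J$. The $\psi_k$ are real and continuous, so they are uniformly $\frac12$-Hölder. Indeed, $|s-t|^2\le|s^2-t^2|$ when $st\ge0$, and between values of opposite sign one can pass through a zero. Thus $\psi_k\to\psi$ uniformly on $J$.

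Let $(\alpha_*,w_*)$ be a limit point of $(\alpha_k,w_k)$. The right side of (7) converges uniformly, along the whole sequence, to $\frac\lambda2[\psi^2]_{a_0}^a$. Passing to the subsequence identifies this limit with $\int_{a_0}^a(F-\alpha_*\psi)$. Subtracting shows that $\int_{a_0}^ae_k\to0$ uniformly along the whole sequence.

If $\psi\equiv0$ on $J$, then $F\equiv0$, which gives (a). Otherwise, shrink $J$ so that $\psi$ has no zero there. The integral identity gives (6), so $\psi$ is analytic. Equivalence of norms on $W+\mathbb R\psi$ gives $e_k\to0$. ∎

### A.2 Continuation Along Paths

Assume the second case of Lemma A.1. Analytic continuation along a path preserves (6) and all linear relations. Consequently, whenever $\psi$ continues along a path in $D$, the continuations of $e_k$ tend to zero uniformly near that path.

**Lemma A.2.** *Suppose $\psi$ continues analytically, without zeros, along a path in $D$ starting in $J$. Then $\psi_k$ converges to this continuation uniformly near the endpoint.*

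*Proof.* Cover the path by a finite chain of discs, each centered inside the preceding one. It suffices to prove the following statement. Let $B\subset D$ be a closed disc with center $z_0$ and radius $\rho$, and let a continuation $\psi$ be holomorphic and zero-free near $B$. If $\psi_k(z_0)\to\psi(z_0)$, then $\psi_k\to\psi$ uniformly on $B$.

Put $\delta_k=\psi_k-\psi$. Subtracting (6) from (3) gives, wherever $\psi_k\ne0$,
$$\delta_k'=G_k(z,\delta_k,\delta_{k+1}),\qquad G_k(z,u,v)=\frac{e_k-(\alpha_k+\lambda\psi')u-m_k(v-u)}{\lambda(\psi+u)}. \tag{8}$$
Let $c=\frac12\min_B|\psi|$. On $B\times\{|u|,|v|\le c\}$, the $G_k$ are holomorphic and share a Lipschitz constant $L$ in $(u,v)$ for the maximum norm. Also,
$$\varepsilon_K:=\sup_{k\ge K}\Big(|\delta_k(z_0)|+\rho\sup_B|G_k(\cdot,0,0)|\Big)\longrightarrow0 .$$

Take $K$ with $\varepsilon_Ke^{L\rho}<c$. For all $k\ge K$ simultaneously, define $Y_k^0=0$ and
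$$Y_k^{n+1}(z)=\delta_k(z_0)+\int_{z_0}^zG_k\big(s,Y_k^n(s),Y_{k+1}^n(s)\big)\,ds .$$
By induction, $\sup_{k\ge K}|Y_k^{n+1}-Y_k^n|\le\varepsilon_K(L|z-z_0|)^n/n!$, and the iterates have modulus less than $c$. They converge to a holomorphic solution $(Y_k)_{k\ge K}$ of (8), with $Y_k(z_0)=\delta_k(z_0)$ and $|Y_k|\le\varepsilon_Ke^{L\rho}$ on $B$.

Equation (8) determines the derivative of order $n+1$ of component $k$ at $z_0$ from the derivatives of order at most $n$ of components $k$ and $k+1$. By induction on $n$, the functions $Y_k$ and $\delta_k$ have the same Taylor series at $z_0$ for every $k\ge K$. They therefore agree on $B$. Letting $K\to\infty$ proves the statement. ∎

*Proof of Proposition 4.1.* We may assume the second case of Lemma A.1. If $F\equiv0$, then (6) makes $\psi$ a nonzero affine function. Lemma A.2 then gives convergence on $D$ with at most one point removed.

Otherwise let $D_0=D\setminus\{F=0\}$, whose complement is closed and countable. By Lemma A.2, it suffices to show that $\psi$ continues without zeros along every polygonal path in $D_0$ starting in $J$. By (6), a holomorphic continuation has no zeros in $D_0$.

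Suppose continuation first fails at a point $z_*\in D_0$, approached along a segment. On that segment, (6) gives $|(\psi^2)'|\le C(1+|\psi^2|)$. Hence $\psi^2$ is bounded and Lipschitz there, and has a limit at $z_*$. By continuity along the segment, $\psi$ also has a finite limit $l$.

If $l\ne0$, the equation is regular at $(z_*,l)$. Cauchy's existence and uniqueness theorem then continues $\psi$ through $z_*$, a contradiction.

If $l=0$, consider the holomorphic vector field $(\lambda u,\,F(z)-\alpha_*u)$ in the $(z,u)$-plane. It is nonzero at $(z_*,0)$, so it has a local first integral with nonzero differential. This integral is constant along the graph of $\psi$, which tends to $(z_*,0)$. The end of the graph therefore lies on the integral curve through that point, namely
$$z-z_*=\frac{\lambda u^2}{2F(z_*)}+O(u^3)=g(u)^2,$$
where $g$ is biholomorphic near $0$ and $g(0)=0$. Thus $\psi(z)=g^{-1}(\sqrt{z-z_*})$ near the end of the segment.

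This function continues without zeros around a small circle centered at $z_*$, and returns with a different value. By Lemma A.2, the single sequence $\psi_k(z)$ converges to both values, a contradiction. ∎

### A.3 Growth of the Iterates

*Proof of Theorems 4.2 and 4.3.* In Theorem 4.3, take $W=\operatorname{span}\{\cos ja,\sin ja:1\le j\le n\}$. Alternative (a) of Proposition 4.1 immediately gives Theorem 4.2(i) and the assertion for $n=0$. It is excluded when the limit has no zeros. We may therefore assume (b), with convergence on a domain $D_0\subset D$.

The function $M(z)=\sup_k|\psi_k(z)|$ is finite and continuous on $D_0$. Let $S(z)$ be one plus the sum of the moduli of a basis of $W$. In every case under consideration, either $f\in W$ or $\psi_0\psi_0'\in W$. Using (3) at $k=0$ in the latter case, we get $|f|\le C(M+S)$. Equation (3) then gives
$$|(\psi_k^2)'|\le C(M+S)\quad\text{on }D_0,\text{ uniformly in }k .$$

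Fix a real $a_0\in D_0$. All but countably many rays $z(t)=a_0+te^{i\vartheta}$ lie in $D_0$. Along such a ray, let $M^*(t)=\max_{s\le t}M(z(s))$. Integrating and taking suprema gives
$$M^*(t)^2\le M(a_0)^2+CtM^*(t)+C\int_0^tS(z(s))\,ds .$$
Hence, with a constant independent of the direction,
$$M^*(t)\le C\Big(1+t+\Big[\int_0^tS(z(s))\,ds\Big]^{1/2}\Big). \tag{9}$$

In Theorem 4.2 we have $S(z)\le C(1+|z|)$. Thus $|\psi_k(z)|\le C(1+|z|)$ on a dense set, and by continuity on $D$. The singularities are removable, and Liouville's theorem makes every $\psi_k$ affine. Equation (3) then makes $f$ affine. This proves both parts.

In Theorem 4.3 we have $S(z)\le Ce^{n|\operatorname{Im}z|}$. The same argument shows that each $\psi_k$ is entire and periodic, with
$$|\psi_k(z)|\le C(1+|z|)e^{n|\operatorname{Im}z|/2}.$$
Shifting the contour in the formula for the $j$th Fourier coefficient shows that it vanishes for $|j|>n/2$. By (2), each $\psi_k$ has mean zero. For $n\le1$, all $\psi_k$ therefore vanish, so the limit cannot be zero-free. For $n=0$, this also gives $f=m_0\psi_1=0$. ∎

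### A.4 The Flow

*Proof of Proposition 4.4.* Let $K=\|f'\|_\infty$, and let $\kappa$ be the smaller root of $\lambda\kappa^2-\alpha\kappa+K$. Then $\lambda\kappa/\alpha<\frac12$. Along the characteristics $\dot a=\lambda\psi/\alpha$, the functions $\psi$, $s=\partial_a\psi$, and $v=\partial_t\psi$ satisfy
$$\dot\psi=-\psi+f/\alpha,\qquad \dot s=-s+(f'-\lambda s^2)/\alpha,\qquad \dot v=-(1+\lambda s/\alpha)v .$$
The first equation bounds $\psi$. The second preserves the interval $[-\kappa,K/\alpha]$, as one checks at its endpoints. The $C^1$ norm stays bounded, so the classical solution is global. The third equation gives $\|\partial_t\psi\|_\infty\le\alpha^{-1}\|f\|_\infty e^{-t/2}$. Integrating in time finishes the proof. ∎

## B PROOF OF GENERIC LOSS OF VALUE

Write $C[\phi]=C_h^{\nabla_a\phi}$, and lift (2) to potentials:
$$\phi_{k+1}=(1-\eta_k)\phi_k+\frac{\eta_k}{\alpha_k}\Big(r-\frac\lambda2|\nabla_a\phi_k|^2+C[\phi_k]\Big). \tag{10}$$

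We use the following standard consequences of uniform ellipticity.

- The resolvent $\mathcal R_h^\Psi$ is bounded in the supremum norm, uniformly in $\Psi$. It maps nonzero nonnegative continuous functions to strictly positive ones.
- For $h=0$, Schauder estimates make the solution of (1) locally Lipschitz in the averaged coefficients, in Hölder norms of every order.
- For $h>0$, the operator $P_h$ is bounded from $C^0(\mathsf X)$ to every $C^s(\mathsf X\times\mathsf A)$.

In particular, $\phi_k$ and $V_k$ depend continuously on $\phi_0$ in $C^\infty$.

A family $(u_N)_{N\ge1}$ belongs to $\mathcal S^m$ if $\|\partial_x^\mu\partial_a^\nu u_N\|_\infty=O(N^{m+|\nu|})$ for all $\mu,\nu$. Orders add under multiplication, and an action derivative raises the order by one. Fix $\xi\ne0$ such that $\cos(\xi\cdot a)$ is defined on $\mathsf A$, and set
$$g_0=1,\qquad g_j=\prod_{i<j}\Big(-\frac{\lambda\eta_i}{\alpha_i}\,\xi\cdot\Psi_i\Big).$$

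**Lemma B.1.** *Fix $t\in\mathbb R$ and $n\ge2$. Let $\phi_j^N$ be the iterates of $\phi_0^N=\phi_0+tN^{-n}\cos(N\xi\cdot a)$. For $0\le j\le n-1$,*
$$\phi_j^N-\phi_j-tN^{j-n}g_j\cos^{(j)}(N\xi\cdot a)\in\mathcal S^{j-n-1}. \tag{11}$$

*Proof.* We first show that, for fixed smooth $\phi$,
$$\delta\in\mathcal S^{-m},\ m\ge2\quad\Longrightarrow\quad C[\phi+\delta]-C[\phi]\in\mathcal S^{-m}. \tag{12}$$
Let $\pi$ and $\pi_N$ be the normalized action densities of $\phi$ and $\phi+\delta$. Then $\pi_N-\pi\in\mathcal S^{-m}$. Since $2-2m\le-m$,
$$|\nabla_a(\phi+\delta)|^2\pi_N-|\nabla_a\phi|^2\pi-2\pi\nabla_a\phi\cdot\nabla_a\delta\in\mathcal S^{-m}.$$
Integrate over $a$, and integrate the last term by parts. All averaged coefficients in (1), including the averaged penalty, change by $O(N^{-m})$ in every $C^s(\mathsf X)$. For $h=0$, Schauder estimates give (12). For $h>0$, the resolvent bound shows that the value changes by $O(N^{-m})$ uniformly, and smoothing by $P_h$ gives (12).

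We now prove (11) by induction. It is trivial for $j=0$. If it holds for some $j\le n-2$, then $\delta_j=\phi_j^N-\phi_j\in\mathcal S^{j-n}$ and $|\nabla_a\delta_j|^2\in\mathcal S^{2(j-n+1)}\subset\mathcal S^{j-n}$. By (10) and (12),
$$\delta_{j+1}+\frac{\lambda\eta_j}{\alpha_j}\Psi_j\cdot\nabla_a\delta_j\in\mathcal S^{j-n}.$$
Modulo $\mathcal S^{j-n}$, the derivative falls only on the cosine. This gives (11) for $j+1$. ∎

*Proof of Theorem 5.1.* We have $\phi_0^N\to\phi_0$ in $C^{n-1}$. Hence, given a $C^\infty$ neighborhood of $\phi_0$, every sufficiently large $n$ has the following property: for each fixed $t$, the potential $\phi_0^N$ lies in that neighborhood for all large $N$.

*Nonvanishing of the amplitudes.* We claim that the open sets $\mathcal O_j=\{\phi_0:g_j\not\equiv0\}$ are dense. This is clear for $j=0$. For the induction step, it suffices to approximate $\phi_0\in\mathcal O_j\setminus\mathcal O_{j+1}$ by elements of $\mathcal O_{j+1}$.

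Choose a nonempty open set $U$ on which $|g_j|$ is bounded below by a positive constant. Then $\xi\cdot\Psi_j=0$ on $U$. Apply Lemma B.1 with $t=1$ and any large $n>j$. We get $g_j^N\to g_j$ uniformly, and
$$\xi\cdot\Psi_j^N=N^{j+1-n}\Big(|\xi|^2g_j\cos^{(j+1)}(N\xi\cdot a)+O(N^{-1})\Big)\quad\text{on }U .$$
Thus $\phi_0^N\in\mathcal O_{j+1}$ for large $N$, which proves the claim. By Baire's theorem, $\bigcap_j\mathcal O_j$ is dense.

*Loss of value.* Take $\phi_0\in\bigcap_j\mathcal O_j$ and a neighborhood of it. Choose $n$ large for this neighborhood, and put $k=n-1$. By (11), $\phi_k^N\to\phi_k$ uniformly, while
$$\Psi_k^N=\Psi_k+t\,\xi\,g_k\cos^{(n)}(N\xi\cdot a)+O(N^{-1}).$$
The action densities converge uniformly. Averaging the oscillations gives, uniformly in $x$,
$$\Pi^{\Psi_k^N}\ell^{\Psi_k^N}\longrightarrow\Pi^{\Psi_k}\ell^{\Psi_k}-\tfrac14\lambda t^2|\xi|^2\,\Pi^{\Psi_k}g_k^2 .$$
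It follows that
$$V_k^N\longrightarrow V_k-\tfrac14\lambda t^2|\xi|^2\,\mathcal R_h^{\Psi_k}\Pi^{\Psi_k}g_k^2\quad\text{uniformly}. \tag{13}$$
Indeed, the right side is smooth, its residual in the equation for $V_k^N$ tends to zero uniformly, and the resolvents are uniformly bounded.

Since $g_k\not\equiv0$, the function $\mathcal R_h^{\Psi_k}\Pi^{\Psi_k}g_k^2$ has a positive minimum. Given $L$, choose $t$ and then $N$ large enough that $\max_xV_k^N<-L$. The open set $\{\phi_0:\max_xV_k<-L\text{ for some }k\}$ is therefore dense. Intersecting over $L\in\mathbb N$ proves the theorem, because each individual $V_k$ is bounded. ∎

## C PROOFS FOR THE QUARTIC MODEL

### C.1 Reduction to a Polynomial Recursion

Suppose $\Psi_k=-u_k(y)$, where $u_k(y)=\sum_{j\ge0}c_{j,k}y^{2j+1}$ is a polynomial with nonnegative coefficients and $\kappa_k:=c_{0,k}>0$. Put $\Phi_k(y)=\int_0^yu_k$. The law of $y$ is proportional to $e^{-\Phi_k}$. It is symmetric and independent of $x$. Write $\mathbb E_k$ for its expectation, and set $I_k=\mathbb E_ku_k^2$.

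The averaged reward is quadratic in $x$. The averaged dynamics act on quadratics only through the mean and variance of the action. The moment bounds and coefficient matching of Anonymous (2027, Appendices C.1 and C.3), valid for $p^2<3$, therefore apply with variance $\mathbb E_ky^2$. They show that $V_k$ is quadratic and that only its constant term depends on $k$. They also give $\partial_aC_h^{\Psi_k}=(2-R)a$, because
$$\frac{2(\zeta+1+p)}{\zeta-p^2}=-\frac1p=R$$
by the identity $p^2+2(\zeta+1)p+\zeta=0$. Matching the constant term gives
$$V_k(x)=V^\circ(x)-\frac{h}{1-e^{-h}}\Big(\frac R2\mathbb E_ky^2+\frac\gamma4\mathbb E_ky^4+\frac\lambda2I_k\Big), \tag{14}$$
where $V^\circ$ does not depend on $k$, and the prefactor is $1$ at $h=0$.

Since $\partial_a(r+C_h^{\Psi_k})=-Ry-\gamma y^3$, iteration (2) becomes
$$u_{k+1}=(1-\eta_k)u_k+\frac{\eta_k}{\alpha_k}\big(Ry+\gamma y^3+\lambda u_ku_k'\big). \tag{15}$$
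This preserves the assumed form. In coefficients, $\kappa_{k+1}=(1-\eta_k)\kappa_k+\eta_k(R+\lambda\kappa_k^2)/\alpha_k$, and for $j\ge1$,
$$c_{j,k+1}=\mu_{j,k}c_{j,k}+\frac{\eta_k}{\alpha_k}\Big(\lambda(j+1)\sum_{i=1}^{j-1}c_{i,k}c_{j-i,k}+\gamma\mathbf 1_{j=1}\Big), \tag{16}$$
where $\mu_{j,k}=1-\eta_k+2\eta_k(j+1)\lambda\kappa_k/\alpha_k$. If $\gamma>0$, induction gives $c_{j,k}>0$ for $k\ge j$.

Integration by parts gives $\mathbb E_k[yu_k]=1$, so $c_{j,k}\mathbb E_ky^{2j+2}\le1$. The Cauchy–Schwarz and Jensen inequalities then yield
$$I_k\ge(\mathbb E_ky^2)^{-1}\ge c_{j,k}^{1/(j+1)}. \tag{17}$$

*Proof of Theorem 6.1(i).* Let $A=\sup_k\alpha_k$. The recursion gives $\kappa_k\ge\min(\kappa_0,R/A)$. For some fixed large $j$, we therefore have $\mu_{j,k}\ge1+\eta_k$ for all $k$. Thus $c_{j,k}\to\infty$, and (17) and (14) finish the proof. ∎

### C.2 The Exact Rate

*Proof of Theorem 6.1(ii).* The map $\kappa_k\mapsto\kappa_{k+1}$ is increasing. It lies above the diagonal on $(0,\kappa_-)$ and below it on $(\kappa_-,\kappa_+)$. Hence $\kappa_k\to\kappa_-$, which settles the case $\gamma=0$.

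Let $\gamma>0$. For $k\ge1$, both $\kappa_k$ and $c_{1,k}$ are bounded below by positive constants. The second and fourth moments in (14) are therefore bounded, and it remains to prove $I_k^{1/k}\to\Gamma$.

Put $\mu_j=\lim_k\mu_{j,k}=1-\eta+2\eta(j+1)\theta$. The numbers $\mu_j^{1/j}$ tend to $1$ and eventually exceed $1$. Their maximum $\Gamma>1$ is thus attained at some index $j_*$.

*Step 1: lower bound.* By (16), $\liminf_kc_{j_*,k}^{1/k}\ge\Gamma^{j_*}$. For $m\ge2$, (16) also gives $c_{mj_*,k+1}\ge(\eta\lambda/\alpha)\,c_{j_*,k}\,c_{(m-1)j_*,k}$. By induction,
$$\liminf_kc_{mj_*,k}^{1/k}\ge\Gamma^{mj_*}. \tag{18}$$
Using (17) and letting $m\to\infty$, we get $\liminf_kI_k^{1/k}\ge\Gamma$.

Define $y_k>0$ by $\Phi_k(y_k)=k^2$. Since $c_{j,k}y_k^{2j+2}\le(2j+2)k^2$, the bound (18) likewise gives
$$\limsup_ky_k^{2/k}\le\Gamma^{-1}. \tag{19}$$

*Step 2: a bound near the origin.* Fix $\Lambda>\Gamma$. Put $\rho_k^2=\varepsilon\Lambda^{-k}$ and $E_k=\sum_{j\ge1}c_{j,k}\rho_k^{2j}$. We have $\mu_j\Lambda^{-j}\le\Gamma/\Lambda$ for $j\geq 1$, and $\sup_j(j+1)\Lambda^{-j}<\infty$. Hence there are $q<1$ and $K$ such that $\sup_{j\geq1}\mu_{j,k}\Lambda^{-j}\le q$ for $k\ge K$. Summing (16) gives
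$$E_{k+1}\le qE_k+CE_k^2+C\varepsilon\qquad(k\ge K),$$
with $C$ independent of $\varepsilon$.

Choose $E_*\in(0,1]$ with $CE_*\le(1-q)/2$. Then choose $\varepsilon$ so small that $C\varepsilon\le(1-q)E_*/2$ and $E_0,\dots,E_K\le E_*$. By induction, $E_k\le E_*$ for all $k$. Therefore
$$u_k(y)\le Cy\ \text{ on }[0,\rho_k],\qquad Z_k:=\int_0^\infty e^{-\Phi_k}\ge c\rho_k. \tag{20}$$
In particular, $y_k\ge\rho_k$ for large $k$.

*Step 3: a bound at $y_k$.* Fix $\delta\in(0,1)$, and choose $\Lambda\in(\Gamma,\Gamma^{1/(1-\delta)})$ in Step 2. Put $l=\lfloor(1-\delta)k\rfloor$ and $s=k-l$. By (19), $4y_k\le\rho_l$ for large $k$. For $l\le i\le k$, define
$$t_i=4y_k-2(i-l)y_k/s,\qquad A_i=1+u_i(t_i)/t_i .$$
Then $A_l\le C$ by (20). Convexity of $u_i$ on $[0,\infty)$ gives
$$u_i'(t_{i+1})\le\frac{u_i(t_i)}{t_i-t_{i+1}}\le2sA_i .$$
Since $u_i(y)/y$ is nondecreasing, (15) yields $A_{i+1}\le CsA_i^2$. Iterating gives $\log A_k\le C2^s\log k$. Since $t_k=2y_k\le1$ for large $k$, we obtain $\log\Phi_k(2y_k)\le C2^s\log k$.

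The polynomial $\Phi_k$ has nonnegative coefficients, so $v\mapsto\log\Phi_k(e^v)$ is convex. Hence
$$\frac{y_ku_k(y_k)}{\Phi_k(y_k)}\le\log_2\frac{\Phi_k(2y_k)}{\Phi_k(y_k)}\le C2^{\delta k}\log k ,$$
and so $u_k(y_k)\le C\rho_k^{-1}k^22^{\delta k}\log k$.

*Step 4: upper bound.* By (15), $\deg\Phi_k\le2^k+2$. For $y\ge y_k$, we therefore have $u_k(y)\le(2^k+2)\Phi_k(y)/\rho_k$. Splitting the integral at $y_k$ gives
$$Z_kI_k=\int_0^\infty u_ke^{-\Phi_k}\,d\Phi_k\le u_k(y_k)+\frac{2^k+2}{\rho_k}\int_{k^2}^\infty ve^{-v}\,dv .$$
The last term is $o(\rho_k^{-1})$. With (20), we obtain $I_k\le C\rho_k^{-2}k^22^{\delta k}\log k$. Thus
$$\limsup_kI_k^{1/k}\le2^\delta\Lambda\le2^\delta\Gamma^{1/(1-\delta)}.$$
Letting $\delta\downarrow0$ and using Step 1 proves (5). ∎
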